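\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MF}{\mathrm{MF}}
\newcommand{\cM}{\mathcal{M}_{\MF}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\tc}{\tilde{c}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Optimality for\\ Multi-Fidelity Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-fidelity best-arm identification, a learner looks for the best of several arms and
may pay less for an observation by accepting a bias. Poiani, Degenne, Kaufmann, Metelli and
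Restelli showed that a sub-gradient algorithm solves this problem at asymptotically optimal
cost. We give a short, self-contained proof of their theorem, for the same algorithm and
stopping threshold. A truncation argument replaces the study of the continuity and
differentiability of the objective, and the cost is bounded on each sample path. The only
probabilistic tools are the inequalities of Chernoff and Ville. The proof covers all regular
one-parameter exponential families. It also covers instances with tight fidelity constraints,
near which the objective can fail to be concave.
\end{abstract}

\section{Introduction}

A multi-armed bandit is a collection of $K$ unknown distributions, called arms, which a learner
samples one at a time. In fixed-confidence \emph{best-arm identification} (BAI), the learner
must stop and name the arm of largest mean, and is allowed to be wrong with probability at most
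$\delta$.

When samples come from a simulator, their accuracy can often be traded against their price.
The \emph{multi-fidelity} model describes this by offering each arm at $M$ levels, each with a
known cost and a known bound on its bias. Performance is then measured by the expected total
cost. Poiani et al.~\cite{poiani24} identified a constant $C^*(\mu)$ such that
$C^*(\mu)\log(1/\delta)$ is the best achievable cost on the instance $\mu$ as $\delta\to0$.
Their main theorem \cite[Theorem~4.1]{poiani24} states that their algorithm MF-GRAD attains this
cost. We know of no other proof of that theorem, and our purpose is to give a simpler one.

\paragraph{Contributions and organization of the paper}
Section~\ref{sec:back} sets up the problem. In Section~\ref{sec:F}, we observe that truncating
an alternative model to an interval preserves the fidelity constraints, which gives all the
regularity that the analysis needs. We also show that the objective is not always concave at the
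empirical means, although the original proof uses this property. Section~\ref{sec:algo} recalls
the algorithm, states the theorem and compares the two proofs. Complete proofs are in the
appendix, and they use no result of \cite{poiani24}.

\paragraph{Additional related works}
Multi-fidelity BAI was studied earlier in \cite{poiani22,wang23}, and BAI with costs in
\cite{kanarios24}. Cumulative tracking and its analysis are due to Garivier and
Kaufmann~\cite{garivier16}. The plan of combining tracking with a regret bound comes from
M\'enard~\cite{menard19} and Degenne et al.~\cite{degenne19games}. It was adapted to costs in
\cite{poiani24}, and we keep it. Several other devices are borrowed. From \cite{degenne19games}
we take the idea of bounding the stopping statistic from below while the algorithm has not
stopped, and that of summing estimation errors against the sampling weights. Random times of
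finite mean, after which an analysis becomes deterministic, appear in \cite{qin17} and recently
in \cite{xu26}. Using an earlier iterate as the comparator in a regret bound is a technique from
the last-iterate analysis of gradient methods \cite{shamir13}. Finally, our correctness proof is
a variant of the product of hierarchical mixture martingales of Kaufmann and
Koolen~\cite{kaufmann21}.

\section{Background}\label{sec:back}

There are $K\ge2$ arms and $M\ge1$ fidelities, with known costs $0<\lambda_1<\dots<\lambda_M$
and known precisions $\xi_1>\dots>\xi_M=0$. Pulling arm $a$ at fidelity $m$ costs $\lambda_m$
and returns an independent sample of mean $\mu_{a,m}$. All distributions belong to a regular
canonical one-parameter exponential family \cite{cappe13}, whose means form an open interval
$\Theta$. Let
\[
\MF=\{y\in\Theta^M:\ |y_m-y_M|\le\xi_m\text{ for all }m\in[M]\}.
\]
The set $\cM$ of instances consists of those $\mu$ with $\mu_a\in\MF$ for every arm $a$. A best
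arm is a maximizer of $\mu_{a,M}$. Unless stated otherwise, we fix $\mu\in\cM$ with a unique
best arm $\star$.

We index the $n=KM$ arm-fidelity pairs by $k=(a,m)$ and write $\lambda_k=\lambda_m$. After $t$
rounds, pair $k$ has been pulled $N_k(t)$ times, has empirical mean $\hmu_k(t)$, and has cost
$C_k(t)=\lambda_kN_k(t)$. The total cost is $c_t=\sum_kC_k(t)\in[\lambda_1t,\lambda_Mt]$. An
algorithm stops at a time $\tau_\delta$ and recommends an arm. It is \emph{$\delta$-correct} if,
on every instance with a unique best arm, it recommends another arm with probability at most
$\delta$. Its \emph{cost complexity} is $\E_\mu[c_{\tau_\delta}]$.

\paragraph{Additional notation and standard facts}
We write $\Delta$ for the probability simplex of $\R^n$ and $\bar\omega$ for its uniform vector.
Let $d(x,y)$ be the Kullback--Leibler divergence between the distributions of means $x$ and $y$.
It is smooth on $\Theta^2$, and is extended by continuity when $x$ is an endpoint of $\Theta$.
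The function $d(x,\cdot)$ increases strictly as its argument moves away from $x$. The function
$d(\cdot,y)$ has a positive second derivative and attains its minimum $0$ at $y$. We use two
classical inequalities.
\begin{itemize}
\item \emph{Chernoff.} The average $\bar X$ of $N$ independent samples of mean $y$ satisfies
$\Prob(Nd(\bar X,y)>z)\le2e^{-z}$ for all $z\ge0$.
\item \emph{Ville.} A nonnegative martingale with $Z(0)=1$ satisfies
$\Prob(\exists t:Z(t)\ge e^z)\le e^{-z}$ for all $z\ge0$.
\end{itemize}

\section{On the objective of multi-fidelity best-arm identification}\label{sec:F}

This section introduces the function that governs both the lower bound and the algorithm. Its
two statements are proved in Appendix~\ref{app:F}.

For arms $i\ne j$, let $\cA_{i,j}$ be the set of $\theta=(\theta_i,\theta_j)\in\MF^2$ with
$\theta_{j,M}\ge\theta_{i,M}$. For a vector of means $x$, not necessarily in $\cM$, let
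$D_{i,j}(x,\theta)\in\R_+^n$ have entries $d(x_k,\theta_k)/\lambda_k$ for
$k\in\{i,j\}\times[M]$ and $0$ elsewhere. Following \cite{poiani24}, define for $w\in\R_+^n$
\begin{equation}\label{eq:F}
f_{i,j}(w,x)=\inf_{\theta\in\cA_{i,j}}w\cdot D_{i,j}(x,\theta),
\qquad
F(w,x)=\max_i\min_{j\ne i}f_{i,j}(w,x).
\end{equation}
We set $V(w)=F(w,\mu)$ and $C^*(\mu)^{-1}=\sup_{w\in\Delta}V(w)$. The lower bound
\cite[Theorem~3.1]{poiani24}, which we quote only for context, says that $\delta$-correctness
forces $\E_\mu[c_{\tau_\delta}]\ge C^*(\mu)\log(1/(2.4\delta))$.

For $i\ne\star$, the true means of arms $i$ and $\star$ belong to $\cA_{i,\star}$, so
\begin{equation}\label{eq:wrong}
f_{i,\star}(w,x)\le\sum_{k\in\{i,\star\}\times[M]}\frac{w_k}{\lambda_k}\,d(x_k,\mu_k).
\end{equation}
In particular $f_{i,\star}(\cdot,\mu)=0$, and $V=\min_{j\ne\star}f_{\star,j}(\cdot,\mu)$ is an
infimum of linear forms with nonnegative coefficients. Hence $V$ is \emph{nondecreasing,
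positively homogeneous and superadditive} on $\R^n_+$.

\subsection{Smoothness by truncation}

Fix a compact interval $I\subset\Theta$ whose interior contains every $\mu_k$. Let $L$ be an
upper bound on $d(x,y)/\lambda_1$ and $|\partial_xd(x,y)|/\lambda_1$ over $I^2$.

\begin{lemma}\label{lem:trunc}
Let $x\in I^n$ and $w,w'\in\R^n_+$. Then
\[
|f_{i,j}(w,x)-f_{i,j}(w',\mu)|\le L\|w\|_1\|x-\mu\|_\infty+L\|w-w'\|_1,
\]
and the same bound holds for $F$. The infimum in \eqref{eq:F} is attained. If all entries of $w$
are positive, then every minimizer $\theta$ satisfies $\|D_{i,j}(x,\theta)\|_\infty\le L$, and
$V(w)>0$.
\end{lemma}

\subsection{Lack of concavity outside the model}

The algorithm evaluates $F$ at the empirical means, which may violate the fidelity constraints.
At such points the maximum over $i$ in \eqref{eq:F} matters.

\begin{proposition}\label{prop:concave}
Let $K=3$ and let $x\in\Theta^n$ satisfy $x_{1,M}>x_{2,M}>x_{3,M}$ and $x_3\notin\MF$. Then
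$F(\cdot,x)$ is not concave on $\Delta$.
\end{proposition}

Call an instance \emph{tight} if $|\mu_{a,m}-\mu_{a,M}|=\xi_m$ for some $a$ and some $m<M$.
Points as in Proposition~\ref{prop:concave} can be arbitrarily close to a tight instance, so
accurate estimates do not restore concavity. The proposition is not used in the proof of the
theorem. It explains why that proof includes Lemma~\ref{lem:leader}.

\section{The multi-fidelity sub-gradient ascent algorithm}\label{sec:algo}

We now recall MF-GRAD \cite[Algorithm~1]{poiani24}. Its ascent direction is
\[
\nabla F(w,x)=D_{i,j}(x,\theta),
\]
where $i$, $j$ and $\theta$ attain the maximum, the minimum and the infimum in \eqref{eq:F},
with ties broken arbitrarily. This is the vector computed in \cite[Section~4.2]{poiani24}; we
need neither its closed form nor its interpretation as a derivative. We call $i$ the
\emph{leader}.

\paragraph{Sampling rule}
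The algorithm maintains cost proportions $\omega(t)\in\Delta$. They determine pull proportions
$\pi(t)\in\Delta$ and an average price $\tc(t)\in[\lambda_1,\lambda_M]$ through
\begin{equation}\label{eq:price}
\lambda_k\pi_k(t)=\tc(t)\,\omega_k(t),
\qquad
\tc(t)=\Big(\sum_k\omega_k(t)/\lambda_k\Big)^{-1}.
\end{equation}
Let $G>0$ be arbitrary and $\gamma_t=1/(4\sqrt t)$. In the first $n$ rounds every pair is pulled
once, and $\omega(t)=\pi'(t)=\bar\omega$. For $t\ge n$, the algorithm computes
\begin{align*}
g_k(t)&=\min\big\{\tc(t)\,\nabla F(\omega(t),\hmu(t))_k,\ G\sqrt t\big\}
 &&\text{(clipped gain)},\\
\omega_k(t+1)&\propto\exp\Big(\frac1{\sqrt{t+1}}\sum_{s=n}^tg_k(s)\Big)
 &&\text{(exponential weights)},\\
\pi'(t+1)&=(1-\gamma_t)\,\pi(t+1)+\gamma_t\,\bar\omega
 &&\text{(forced exploration)}.
\end{align*}
In round $t+1$ it pulls a pair $k$ that maximizes $\sum_{s\le t}\pi'_k(s)-N_k(t)$. We write
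$i_t$ for the leader at $(\omega(t),\hmu(t))$.

A round is \emph{degenerate} if an empirical mean is an endpoint of $\Theta$, or if
$\max_a\hmu_{a,M}(t)$ is attained twice. In such a round we allow any nonnegative vector in
place of $\nabla F$. This includes the perturbation suggested in \cite{poiani24}.

\paragraph{Stopping and decision rule}
The time $\tau_\delta$ is the first $t\ge n$ with $F(C(t),\hmu(t))\ge\beta_{t,\delta}$. The
algorithm then recommends an arm $i$ that maximizes $\min_{j\ne i}f_{i,j}(C(t),\hmu(t))$. The
threshold is
\begin{equation}\label{eq:beta}
\beta_{t,\delta}=\log\frac K\delta+2M\log\Big(4\log\frac K\delta+1\Big)
+12M\log(\log t+3)+2M\tilde C,
\end{equation}
where $\tilde C$ is a universal constant. We show that any $\tilde C\ge0$ will do.

\subsection{Theoretical guarantees}

\begin{theorem}[Poiani et al.~\cite{poiani24}]\label{thm:main}
MF-GRAD with the threshold \eqref{eq:beta} is $\delta$-correct for every $\delta\in(0,1)$, and
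for every $\mu\in\cM$,
\[
\limsup_{\delta\to0}\frac{\E_\mu[c_{\tau_\delta}]}{\log(1/\delta)}\le C^*(\mu).
\]
\end{theorem}

Our proof gives slightly more: when the best arm is unique,
$\E_\mu[c_{\tau_\delta}]\le C^*(\mu)\log(1/\delta)+O(\log(1/\delta)^{12/13})$ as $\delta\to0$.
It rests on one chain of inequalities, which holds up to $o(T)$ terms as soon as $T$ exceeds an
integrable random time:
\[
F(C(T),\hmu(T))\ \gtrsim\ V\Big(\sum_{s\le T}\tc(s)\omega(s)\Big)
\ \ge\ \sum_{s\le T}\tc(s)V(\omega(s))\ \gtrsim\ \frac{c_T}{C^*(\mu)}.
\]
The three steps are tracking, superadditivity and regret. Until the algorithm stops, the
left-hand side is below $\beta_{T,\delta}$, and this bounds the cost directly.

\paragraph{Comparison with the existing analysis}
The proof in \cite[Appendix~C]{poiani24} is shortened in three ways.
\begin{itemize}
\item \emph{Regularity.} That proof identifies the ascent direction as a derivative, through a
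case analysis and the uniqueness of the solution of a fixed-point equation. It imports the
continuity of $F$ from \cite{degenne19multi}, and also needs a uniform bound on the gradients.
Lemma~\ref{lem:trunc}, whose proof is one paragraph, replaces all three steps. The closed forms
of \cite{poiani24} remain useful for implementation.
\item \emph{From rounds to costs.} That proof compares ratios normalized by the random total
cost, then integrates the tail of the cost by comparison with the tail of the stopping time. We
never normalize, and we read off the cost from the chain above at $T=\tau_\delta-1$.
\item \emph{Imported results.} That proof calls on a tracking theorem \cite{degenne20}, a
concentration lemma \cite{garivier16}, and a regret bound and a deviation inequality
\cite{menard19}. We prove what we need directly.
\end{itemize}
Our argument also settles two points left open by the original one. First, correctness with the
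threshold \eqref{eq:beta} is proved there for Gaussian arms, with an extension only indicated,
whereas Proposition~\ref{prop:correct} treats all families at once. Second, the regret step there
uses the concavity of $F(\cdot,\hmu(t))$, which Proposition~\ref{prop:concave} shows can fail.
What this step needs is that the leader is eventually $\star$. This is immediate on instances
that are not tight, and Lemma~\ref{lem:leader} proves it in general.

\section{Conclusions}

The optimality of MF-GRAD follows from truncation, superadditivity and one regret inequality for
exponential weights. The form of the fidelity constraints enters only through
Lemma~\ref{lem:trunc}, which suggests trying the same argument on other structures that are
stable under truncation. We made no attempt to optimize the remainder term, and its constant can
be very large. Sharp guarantees for moderate $\delta$ would require a finer analysis.

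\appendix

\section{Table of symbols}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$k$, $n$ & Arm-fidelity pair, and number $KM$ of pairs\\
$C(t)$, $c_t$ & Vector of costs paid, and their sum\\
$\omega(t)$, $\pi(t)$, $\tc(t)$ & Cost proportions, pull proportions, average price\\
$g(t)$, $i_t$ & Gain vector and leader of round $t$\\
$V$, $v_t$ & True objective $F(\cdot,\mu)$, and its value $V(\omega(t))$\\
$I$, $L$ & Interval and constant of Lemma~\ref{lem:trunc}\\
$h$, $\eps$ & $T^{1/3}$ and $T^{-1/13}$, for a horizon $T$\\
$\cG$ & Rounds in $[h,T)$ whose leader is $\star$\\
\bottomrule
\end{tabular}
\end{center}

\section{The objective: proofs}\label{app:F}

\subsection{Proof of Lemma~\ref{lem:trunc}}

Project every coordinate of $\theta\in\cA_{i,j}$ onto $I$. The projection is $1$-Lipschitz and
nondecreasing, so the result is still in $\cA_{i,j}$. Since $x_k\in I$, each coordinate that
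moves gets closer to $x_k$ without crossing it, which strictly decreases $d(x_k,\theta_k)$. The
infimum is therefore a minimum over the compact set $\cA_{i,j}\cap I^{2M}$, which does not depend
on $(w,x)$. For each $\theta$ in this set, $\|D_{i,j}(x,\theta)\|_\infty\le L$ and the function
$(w,x)\mapsto w\cdot D_{i,j}(x,\theta)$ satisfies the stated Lipschitz bound. That bound passes
to minima and maxima. If all entries of $w$ are positive, the strict decrease puts every minimizer
in $I^{2M}$. Moreover $f_{\star,j}(w,\mu)>0$, because the minimum is attained and
$(\mu_\star,\mu_j)\notin\cA_{\star,j}$. \qed

\subsection{Proof of Proposition~\ref{prop:concave}}

Let $w$ be the indicator vector of the three pairs of fidelity $M$, and $w'$ that of the pairs of
arm $3$. At the point $(w+tw',x)$ with $t\ge0$, the value $f_{1,2}$ is positive, independent of
$t$ and at most $f_{1,3}$, while $f_{2,1}=0$ and $f_{3,1}=O(t)$. Thus $F(w+tw',x)=F(w,x)$ for
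small $t>0$. However, $F(tw',x)\ge\min_{j\ne3}f_{3,j}(tw',x)>0$, since $x_3\notin\MF$. So
$F(\cdot,x)$ is not superadditive. Being positively homogeneous, it cannot be concave on
$\Delta$. \qed

\section{Algorithm analysis}\label{app:algo}

The sampling rule does not involve $\delta$, and we let it run forever. The constants in
$O(\cdot)$, and the meaning of ``$T$ large'', are deterministic. They may depend on the instance,
on $G$ and on $\tilde C$, but on nothing else.

\subsection{Correctness}

\begin{proposition}\label{prop:correct}
MF-GRAD recommends an arm other than $\star$ with probability at most $\delta$.
\end{proposition}

\begin{proof}
Put $x=\log(K/\delta)$, $b=4x+1$, $\rho=1-1/b$ and $\ell_t=\log(\log t+3)$, so that
$\beta_{t,\delta}\ge x+2M(\log b+6\ell_t)$. Let $z_k(t)=N_k(t)\,d(\hmu_k(t),\mu_k)$.

Fix a pair $k$. For $u>0$, let $q^+>\mu_k$ and $q^-<\mu_k$ solve $d(q,\mu_k)=u$. Let
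$\Lambda_u^\pm(t)$ be the likelihood ratio of the mean $q^\pm$ against $\mu_k$ on the samples of
pair $k$ up to round $t$, or $1$ if $q^\pm$ does not exist. With $\kappa_j=e^j/b$, set
\[
Z_k(t)=\frac13+\frac13\sum_{j\ge0}\frac1{(j+1)(j+2)}
\int_0^\infty\big(\Lambda_u^+(t)+\Lambda_u^-(t)\big)\,\kappa_je^{-\kappa_ju}\,du .
\]
This mixture is a nonnegative martingale started at $1$. So is any product of distinct $Z_k$,
because in each round at most one factor changes, and that factor is chosen from the past.

Let $t\ge n$ and $N=N_k(t)$. The log-likelihood ratio of $q$ against $\mu_k$ is affine in
$\hmu_k(t)$. Its slope has the sign of $q-\mu_k$, and its value at $\hmu_k(t)=q$ is
$Nd(q,\mu_k)$. If $u<z_k(t)/N$, one of $q^\pm$ lies between $\mu_k$ and $\hmu_k(t)$, and
therefore $\Lambda^+_u(t)+\Lambda_u^-(t)\ge e^{Nu}$. Keep only the term
$j=\lfloor\log N\rfloor$, for which $N/(eb)\le\kappa_j\le N/b$ and $(j+1)(j+2)\le e^{2\ell_t}$.
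This gives
\[
3Z_k(t)\ \ge\ 1+\frac{e^{-2\ell_t}}{eb}\int_0^{z_k(t)/N}Ne^{\rho Nu}\,du
\ \ge\ \frac{e^{\rho z_k(t)-2\ell_t}}{eb}.
\]

Suppose that the algorithm recommends $i\ne\star$ at time $t$, and let
$S=\{i,\star\}\times[M]$. By \eqref{eq:wrong}, $\sum_{k\in S}z_k(t)\ge\beta_{t,\delta}$. Using
$x/b\le1/4$ and $(\log b)/b\le1/e$, we get
\[
\log\prod_{k\in S}Z_k(t)\ \ge\ \rho\beta_{t,\delta}-2M\big(\log(3eb)+2\ell_t\big)
\ \ge\ x-\frac14+2M\Big((6\rho-2)\ell_t-\log(3e)-\frac1e\Big).
\]
Here $6\rho-2\ge2.4$ since $x\ge\log2$, and $\ell_t\ge1.3$ since $t\ge2$, while
$\log(3e)+1/e\le2.5$. The right-hand side is thus at least $x$. By Ville's inequality, this
happens for some $t$ with probability at most $\delta/K$. A union bound over $i$ ends the proof.
\end{proof}

\subsection{Auxiliary lemmas}

We begin with tracking. Let $\Pi(t)=\sum_{s\le t}\pi(s)$.

\begin{lemma}\label{lem:track}
For all $k$ and $t\ge n$, we have $|N_k(t)-\Pi_k(t)|=O(\sqrt t)$ and
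$\sqrt t+\Pi_k(t)=O(N_k(t))$.
\end{lemma}

\begin{proof}
Let $P(t)=\sum_{s\le t}\pi'(s)$. The entries of $P(t)-N(t)$ sum to zero, so the pair pulled in
round $t+1$ has $N_k(t)\le P_k(t)$. By induction from $t=n$, every pair satisfies
$N_k(t)\le P_k(t)+1$, and the zero sum then gives $N_k(t)\ge P_k(t)-n$. The first claim follows
because $|P_k(t)-\Pi_k(t)|\le n+\sum_{s\le t}\gamma_s=O(\sqrt t)$. Next,
$\pi'_k(s)\ge\gamma_t/n$ for $s\le t$, so $\sqrt t\le4nP_k(t)\le4n(N_k(t)+n)=O(N_k(t))$.
Together with the first claim, this proves the second.
\end{proof}

For a horizon $T$, let $h=T^{1/3}$, $\eps=T^{-1/13}$ and
\[
\cE_T=\big\{N_k(s)\,d(\hmu_k(s),\mu_k)\le6\log T\ \text{ for all $k$ and all }n\le s\le T\big\}.
\]
Chernoff's inequality, with a union bound over pairs and sample sizes, gives
$\Prob(\cE_T^c)\le2nT^{-5}$.

\emph{In the rest of this subsection, $T$ is large and $\cE_T$ holds.} For $h\le s\le T$,
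Lemma~\ref{lem:track} gives $d(\hmu_k(s),\mu_k)=O(T^{-1/6}\log T)=o(\eps^2)$, and hence
$\|\hmu(s)-\mu\|_\infty\le\eps/L$. In particular, round $s$ is not degenerate and
$\hmu(s)\in I^n$. Since $\omega(s)$ has positive entries, Lemma~\ref{lem:trunc} shows that for
these rounds
\begin{equation}\label{eq:close}
|f_{i,j}(w,\hmu(s))-f_{i,j}(w,\mu)|\le\eps\|w\|_1,
\qquad
|F(w,\hmu(s))-V(w)|\le\eps\|w\|_1,
\end{equation}
and that $\tc(s)\nabla F(\omega(s),\hmu(s))$ has entries at most $\lambda_ML\le G\sqrt h$. This
vector is therefore not clipped, and it equals $g(s)$.

Write $v_s=V(\omega(s))$ and $\cG=\{s:h\le s<T,\ i_s=\star\}$. The following regret inequality
will be used twice.

\begin{lemma}\label{lem:regret}
Let $1\le r\le T$ and $u\in\Delta$. If $r=1$ or $u=\omega(r)$, then
\[
0\le\sqrt T\sum_ku_k\log\frac1{\omega_k(T)}
\le\sum_{s\in\cG,\ s>r}\tc(s)\big(v_s-V(u)+2\eps\big)+O(\sqrt T).
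\]
\end{lemma}

\begin{proof}
We start with the usual potential argument for exponential weights \cite{cesa06}. Put $g(s)=0$
for $s<n$, and let $H_s=-\sqrt s\sum_ku_k\log(n\omega_k(s))$. Define $p\in\Delta$ by
$p_k\propto\omega_k(s)e^{g_k(s)/\sqrt s}$. Then $\omega_k(s+1)\propto(np_k)^\alpha$ with
$\alpha=\sqrt{s/(s+1)}$. The numbers $(np_k)^\alpha$ have average at most $1$ by Jensen's
inequality, so $n\omega_k(s+1)\ge(np_k)^\alpha$. Consequently
\[
H_{s+1}-H_s\le\sqrt s\,\log\Big(\sum_k\omega_k(s)e^{g_k(s)/\sqrt s}\Big)-u\cdot g(s)
\le(\omega(s)-u)\cdot g(s)+\frac{e^G\|g(s)\|_\infty^2}{\sqrt s},
\]
where we used $e^y\le1+y+e^Gy^2$ on $[0,G]$.

Sum over $r\le s<T$. The quadratic terms total $O(h^{3/2}+\sqrt T)=O(\sqrt T)$. If $r=1$, then
$H_r=0$ and $g(r)=0$. If $u=\omega(r)$, then $H_r\le0$, since relative entropy is nonnegative. In
both cases the linear term of index $r$ vanishes, so
\[
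\sqrt T\sum_ku_k\log\frac1{\omega_k(T)}=H_T+\sqrt T\log n
\le\sum_{r<s<T}(\omega(s)-u)\cdot g(s)+O(\sqrt T).
\]
We split the rounds of this sum into three groups.

\emph{Rounds $s<h$.} Because of clipping, they contribute at most $Gh^{3/2}=G\sqrt T$.

\emph{Rounds $s\in\cG$.} Here $g(s)=\tc(s)D_{\star,j}(\hmu(s),\theta)$ for some $j\ne\star$ and
$\theta\in\cA_{\star,j}$. By \eqref{eq:F} and \eqref{eq:close},
\[
(\omega(s)-u)\cdot g(s)\le\tc(s)\big(F(\omega(s),\hmu(s))-f_{\star,j}(u,\hmu(s))\big)
\le\tc(s)\big(v_s-V(u)+2\eps\big).
\]

\emph{Rounds $s\ge h$ with $i_s\ne\star$.} We drop $u\cdot g(s)\ge0$, and use \eqref{eq:wrong},
\eqref{eq:price} and $\cE_T$:
\[
\omega(s)\cdot g(s)\le\tc(s)f_{i_s,\star}(\omega(s),\hmu(s))
\le6\log T\sum_k\frac{\pi_k(s)}{N_k(s)}.
\]
We have $1+\Pi_k(s)=O(N_k(s))$ by Lemma~\ref{lem:track}, and
$\sum_{s\le T}\pi_k(s)/(1+\Pi_k(s))\le\log(1+T)$ by comparison with an integral. These rounds
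contribute $O(\log^2T)$ in total.
\end{proof}

The last lemma is needed only for tight instances. On any other instance, $\hmu(T)$ belongs to
$\cM$ and has best arm $\star$, so $\star$ is the only arm for which the minimum in \eqref{eq:F}
is positive.

\begin{lemma}\label{lem:leader}
For $T$ large, $i_T=\star$ on $\cE_T$.
\end{lemma}

\begin{proof}
If $i_T\ne\star$, then \eqref{eq:close} gives
$v_T\le f_{i_T,\star}(\omega(T),\hmu(T))+\eps\le2\eps$. It therefore suffices to bound $v_T$ from
below by a positive constant. We do so by comparing $\omega(T)$ with a well-chosen earlier
iterate.

Recall that $v_1=V(\bar\omega)>0$. For $y\le v_1$, let $r(y)$ be the last round $s\le T$ with
$v_s\ge y$, and let
\[
Q(y)=\sum_{s\in\cG,\ s>r(y)}\tc(s)\ \in\ \{0\}\cup[\lambda_1,\lambda_MT].
\]
Some $y\in[v_1/2,v_1]$ satisfies $Q(y)\le2Q(y-4\eps)$. Otherwise $Q$ would be positive at $v_1/2$
and would then double $\lfloor v_1/(8\eps)\rfloor$ times, exceeding $\lambda_MT$ for $T$ large.

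Apply Lemma~\ref{lem:regret} with $r=r(y)$ and $u=\omega(r)$, so that $V(u)\ge y$. The factor
$v_s-V(u)+2\eps$ is at most $2\eps$ for $s>r(y)$, and at most $-2\eps$ for $s>r(y-4\eps)$. The
sum in the lemma is thus at most $2\eps Q(y)-4\eps Q(y-4\eps)\le0$. Hence
$\sum_ku_k\log(1/\omega_k(T))\le B$ for a constant $B$.

Let $\eta=v_1/(4Ln)$. For each $k$, either $u_k\le\eta$ or $\omega_k(T)\ge e^{-B/\eta}$. In both
cases $u_k\le e^{B/\eta}\omega_k(T)+\eta$. As $V$ is nondecreasing, homogeneous and
$L$-Lipschitz for $\|\cdot\|_1$,
\[
v_1/2\le V(u)\le e^{B/\eta}v_T+Ln\eta,
\qquad\text{so}\qquad v_T\ge e^{-B/\eta}v_1/4. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Correctness is Proposition~\ref{prop:correct}. If $\mu$ has several best arms, then
$F(\cdot,\mu)=0$ and $C^*(\mu)=\infty$, so the cost bound is trivial. Assume that the best arm is
unique, and let $\omega^*$ maximize the continuous function $V$ on $\Delta$.

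Let $T_0\ge n$ be a deterministic horizon from which the results of the previous subsection
apply. Let $\sigma$ be the smallest integer at least $T_0$ such that $\cE_t$ holds for all
$t\ge\sigma$. This random time does not depend on $\delta$. For $t\ge T_0$ we have
$\Prob(\sigma>t)\le\sum_{s\ge t}2ns^{-5}=O(t^{-4})$, so $\E_\mu[\sigma^3]<\infty$.

Take $T\ge\sigma^3$, so that $h\ge\sigma$. Lemma~\ref{lem:leader}, applied with each horizon
$s\ge h$, shows that $\cG$ contains every round of $[h,T)$. Let
$w=\sum_{s\in\cG}\tc(s)\omega(s)$. By \eqref{eq:price} and Lemma~\ref{lem:track},
$\|C(T)-w\|_1=O(\sqrt T)$. Therefore
\begin{align*}
F(C(T),\hmu(T))
&\ge V(w)-O(\eps T)
 &&\text{by \eqref{eq:close} and Lemma~\ref{lem:trunc}}\\
&\ge\sum_{s\in\cG}\tc(s)\,v_s-O(\eps T)
 &&\text{by superadditivity and homogeneity}\\
&\ge V(\omega^*)\,\|w\|_1-O(\eps T)
 &&\text{by Lemma~\ref{lem:regret} with $r=1$, $u=\omega^*$}\\
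&\ge c_T/C^*(\mu)-O(T^{12/13}).
\end{align*}

If moreover $T<\tau_\delta$, the left-hand side is below
$\beta_{T,\delta}\le\beta_{1,\delta}+O(T^{12/13})$. Since $T\le c_T/\lambda_1$, we obtain
$c_T\le C^*(\mu)\beta_{1,\delta}+O(c_T^{12/13})$. As $\beta_{1,\delta}\ge1$, this first gives
$c_T=O(\beta_{1,\delta})$, and then
\[
c_T\le C^*(\mu)\,\beta_{1,\delta}+O\big(\beta_{1,\delta}^{12/13}\big)
\qquad\text{whenever }\sigma^3\le T<\tau_\delta .
\]
In particular, $\tau_\delta$ is almost surely finite. Either $\tau_\delta\le\sigma^3$, or the
last bound applies to $T=\tau_\delta-1$. In both cases
\[
c_{\tau_\delta}\le C^*(\mu)\,\beta_{1,\delta}+O\big(\beta_{1,\delta}^{12/13}\big)
+\lambda_M\sigma^3 .
\]
Finally, $\beta_{1,\delta}=\log(1/\delta)+O(\log\log(1/\delta))$ as $\delta\to0$. Taking
expectations gives
\[
\E_\mu[c_{\tau_\delta}]\le C^*(\mu)\log(1/\delta)+O\big(\log(1/\delta)^{12/13}\big),
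\]
which proves the theorem. \qed

\end{document}
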